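\documentclass{article}

\usepackage[fleqn]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pr}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\ex}[1]{\mathbb{E}\left[#1\right]}

\begin{document}

\title{A Short Proof of the Safety Probability Bound for Stochastic Zeroing Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Control barrier functions turn the safety of a stochastic system into a pointwise inequality. Consider a barrier function $h$ that is $C^2$ on the safe set $\{h>0\}$ and has compact superlevel sets at positive levels. Suppose that, where $0<h\le\mu$, the drift of $h$ is at least $b/2$ times its variance rate, with $b>0$. Under slightly stronger assumptions, Nishimura and Hoshino showed that a path starting at a point $x_0$ of this layer avoids the boundary of the safe set, up to its exit from the layer, with probability at least $1-e^{-bh(x_0)}$. We prove their theorem by applying It\^o's formula once and taking one expectation. No non-explosion criterion, supermartingale theorem or maximal inequality is invoked. The same lines give the larger bound $(1-e^{-bh(x_0)})/(1-e^{-b\mu})$, which a scalar example attains. We also give a direct proof of their two theorems on almost sure safety.
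\end{abstract}

\section{Introduction}

Safety-critical control aims to keep the state of a system in a prescribed \emph{safe set}. A control barrier function (CBF) reduces this aim to an inequality that a controller can enforce at each state \cite{ames2019}. Two types are common. A reciprocal CBF (RCBF) blows up at the boundary of the safe set, and a zeroing CBF (ZCBF) vanishes there.

Under white noise, such an inequality usually gives only a probability of safety. Prajna et al.\ \cite{prajna2007} bound this probability by supermartingale estimates of the kind developed by Kushner \cite{kushner}. Clark \cite{clark2021} proposes conditions for safety with probability one, and So et al.\ \cite{so2023} show that his reciprocal condition is sufficient while his zeroing condition is not. Wang et al.\ \cite[Proposition~III.8]{wang2021} deduce the lower bound $h(x_0)/\sup h$ from Kushner's inequality when the drift of $h$ is nonnegative throughout the safe set.

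Nishimura and Hoshino \cite{nh} introduce a \emph{stochastic ZCBF}, whose drift is compared with its variance rate below a level $\mu$. Their main result \cite[Theorem~4]{nh} is the safety probability $1-e^{-bh(x_0)}$. Their proof passes through $e^{bh}$ and an identity for reciprocals to reach an inequality for $e^{-bh}$. It then estimates the generator above the level $\mu$ and imports a non-explosion theorem. It ends with Dynkin's formula and a decomposition of events by the order of two hitting times. The quickest alternative known to us is to quote Kushner's inequality, or the exponential martingale inequality \cite[Section~1.7]{mao2007}. That leaves the probabilistic work to the quoted theorem, whose usual proof constructs a supermartingale or a localized martingale and then applies a maximal inequality.

This paper gives a proof that needs none of these auxiliary theorems. We apply It\^o's formula to the claimed bound itself, regarded as a function of the state and shifted to vanish at a small level $r>0$:
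\begin{align}\label{eq:v}
v(x):=1-e^{-b(h(x)-r)}.
\end{align}
The path is stopped on leaving $\{r\le h\le\mu\}$. This set is compact, so questions of explosion and integrability do not arise. Paths that reach the level $r$ contribute zero to the expectation of $v$, so that expectation is already a lower bound for the probability of the remaining paths.

The contributions are the following. First, we prove both assertions of \cite[Theorem~4]{nh} in this way. We assume only that the closed-loop coefficients are continuous and $h$ is $C^2$ in the open safe set, that the superlevel sets of $h$ at positive levels are compact, and that the barrier inequality holds where $0<h\le\mu$. Second, the proof yields at no extra cost the best possible bound in terms of $b$, $\mu$ and $h(x_0)$. Third, stopping at the same level $r$ proves the almost sure results \cite[Theorems~2 and~3]{nh} without the imported theorem.

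What we claim is a shorter proof with fewer prerequisites. Its ingredients are classical. The exponential of $h$ is used in \cite{nh} and is the scale function of Brownian motion with drift. Stopping at a level and comparing expectations is the gambler's ruin argument, which also underlies the inequalities of Ville \cite{ville} and Kushner \cite{kushner} and the non-explosion test of Khasminskii \cite{khasminskii2012}. Pestien and Sudderth \cite{pestien1985} identified the ratio of drift to variance as the quantity governing the probability of reaching a goal. The improved bound is closest to that of Wang et al.: under their standing assumptions, their proposition applied to $1-e^{-bh}$ gives the case $\mu=\max h$.

Section~\ref{sec:preliminary} fixes the notation and the system. Section~\ref{sec:motivation} explains the choice of $v$ by a scalar example. Section~\ref{sec:main} states the theorems, Section~\ref{sec:example} shows that the bound is attained, and Section~\ref{sec:conclusion} concludes. The theorems are proved in the Appendix. The proof of the main theorem, in Appendix~\ref{app:main}, is independent of the other proof.

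\section{Preliminary}\label{sec:preliminary}

\subsection{Notations}

We work on a filtered probability space that satisfies the usual conditions and carries a $d$-dimensional standard Wiener process $W_t$. We write $a\wedge b:=\min(a,b)$ and $\inf\emptyset:=\infty$. For a scalar function $y$ and a vector- or matrix-valued map $F$, we put $L_Fy:=(\partial y/\partial x)F$. The Euclidean norm is $|\cdot|$.

\subsection{Target system, the related functions, and a maximal solution}

As in \cite{nh}, a pre-input $u_o$ and a compensator $u=\phi(x)$ give the closed loop
\begin{align}\label{eq:sys}
dX_t=\{f(X_t)+g(X_t)(u_o(X_t)+\phi(X_t))\}dt+\sigma(X_t)dW_t,\quad X_0=x_0.
\end{align}
The maps $f$, $g$, $u_o$, $\phi$ and $\sigma$ take values in $\R^n$, $\R^{n\times m}$, $\R^m$, $\R^m$ and $\R^{n\times d}$, respectively. Throughout, they are continuous on an open set $\chi\subset\R^n$ containing $x_0$. For a $C^2$ function $y$ on $\chi$, put
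\begin{align}
&L^Dy:=L_fy+(L_gy)(u_o+\phi),\qquad L^Iy:=\frac12\mathrm{tr}\left[\sigma\sigma^T\frac{\partial^2y}{\partial x^2}\right],\\
&\cL y:=L^Dy+L^Iy,\qquad H_\sigma(y):=\frac12|L_\sigma y|^2.
\end{align}

A \emph{solution} means any maximal solution $(X_t)_{t<\tau_0}$ of \eqref{eq:sys} in $\chi$, weak or strong. Maximality has its usual meaning: if $\tau_0<\infty$, then $X_t$ is eventually outside each compact subset of $\chi$ as $t\uparrow\tau_0$. Uniqueness is not needed. In the setting of \cite[Theorem~4]{nh}, the coefficients are continuous on $\R^n$ and $\chi$ is bounded, so $\tau_0$ is the first exit time from $\chi$.

We use two facts from stochastic calculus \cite[Chapter~3]{ks}. One is It\^o's formula. The other is that the It\^o integral of a bounded integrand up to a bounded stopping time has mean zero.

\section{Motivating Example}\label{sec:motivation}

Let $b,\mu>0$ and $c\ne0$, and consider
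\begin{align}\label{eq:bm}
dZ_t=\frac{bc^2}{2}dt+c\,dW_t,\quad Z_0=z\in(0,\mu].
\end{align}
Since $Z_t\to\infty$ almost surely, the exit time $\tau$ from $(0,\mu]$ is almost surely finite. By It\^o's formula, $d(1-e^{-bZ_t})=bc\,e^{-bZ_t}dW_t$, so $1-e^{-bZ_{t\wedge\tau}}$ has constant mean. This quantity vanishes on the paths that have reached $0$. Bounded convergence therefore gives the gambler's ruin formula
\begin{align}\label{eq:ruin}
1-e^{-bz}=(1-e^{-b\mu})\,\pr{Z_\tau=\mu}.
\end{align}

The stochastic ZCBF condition says that the drift of $h(X_t)$, relative to its variance rate, is at least as large as in \eqref{eq:bm}. This suggests repeating the computation with an inequality in place of the equality, which is what Appendix~\ref{app:main} does.

\section{Main Claim}\label{sec:main}

\subsection{Definitions of a safe set and safety}

We impose the following conditions on the safe set $\chi$ and on $h:\R^n\to\R$.
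\begin{description}
\item[(A1)] The set $\chi=\{x\in\R^n\mid h(x)>0\}$ is open, and $h$ is $C^2$ on $\chi$.
\item[(A2)] For every $r>0$, the set $\{x\in\chi\mid h(x)\ge r\}$ is compact.
\end{description}
They follow from conditions (Z1) and (Z3) of \cite{nh} together with either (Z2) or (Z2)$'$. Put $B:=1/h$ on $\chi$, and $\chi_\mu:=\{x\mid 0<h(x)\le\mu\}$ for $\mu>0$.

Given a solution, let $Y_t:=h(X_t)$ for $t<\tau_0$ and $Y_t:=0$ for $t\ge\tau_0$. By (A2) and maximality, $Y$ has continuous paths. Define the stopping times
\begin{align}
\tau_r:=\inf\{t\ge0\mid Y_t\le r\},\qquad
\tau_{0\mu}:=\inf\{t\ge0\mid Y_t\notin(0,\mu]\}.
\end{align}

\begin{definition}[after \cite{nh}]\label{def:safe}
The system \eqref{eq:sys} is \emph{transiently safe in} $(\chi_\mu,\chi,p)$ if every solution with $x_0\in\chi_\mu$ satisfies
\begin{align}\label{eq:def}
\pr{\inf_{t\ge0}Y_{t\wedge\tau_{0\mu}}>0}\ge p,
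\end{align}
where $p$ may depend on $x_0$. It is \emph{safe in} $(\chi_\mu,\chi,p)$ if, in addition, $\tau_{0\mu}=\tau_0$.
\end{definition}

\begin{remark}
In \cite{nh}, \eqref{eq:def} is printed with a supremum, and then it holds trivially because $Y_0>0$. The proof there estimates the supremum of $e^{-bh}$ along the path, which corresponds to the infimum of $h$. We therefore use the infimum. This version implies the printed one. It also implies the version with the event ``$Y_{t\wedge\tau_{0\mu}}>0$ for all $t\ge0$''.
\end{remark}

\subsection{CBFs for almost sure safety}

In \cite{nh}, $B$ is called an \emph{almost sure RCBF} if, for some $\gamma>0$,
\begin{align}\label{eq:rcbf}
\cL B\le\gamma B\quad\text{on }\chi,
\end{align}
and $h$ is called an \emph{almost sure ZCBF} if, for some $\gamma>0$,
\begin{align}\label{eq:zcbf}
\cL h\ge-\gamma h+L^Ih+h^2L^IB\quad\text{on }\chi.
\end{align}

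\begin{theorem}[{cf.\ \cite[Theorems~2 and~3]{nh}}]\label{thm:as}
Assume (A1), (A2), and either \eqref{eq:rcbf} or \eqref{eq:zcbf}. Then, for every solution with $x_0\in\chi$, every $l\ge0$ and every $\epsilon\in(0,1)$,
\begin{align}\label{eq:fiip}
\pr{\tau_0>l\ \text{ and }\ B(X_t)\le\frac{e^{\gamma l}B(x_0)}{\epsilon}\ \text{ for all }t\in[0,l]}\ge1-\epsilon.
\end{align}
In particular, $\tau_0=\infty$ almost surely.
\end{theorem}

The sublevel sets of $B$ are compact by (A2). Hence \eqref{eq:fiip} is forward invariance in probability in $\chi$ in the sense of \cite[Definition~1]{nh}.

\subsection{A stochastic ZCBF and its safety probability}

The main theorem is the following.

\begin{theorem}[{cf.\ \cite[Theorem~4]{nh}}]\label{thm:main}
Assume (A1) and (A2). Let $b,\mu>0$, and suppose that
\begin{align}\label{eq:szcbf}
\cL h\ge bH_\sigma(h)\quad\text{on }\chi_\mu.
\end{align}
Then every solution with $x_0\in\chi_\mu$ satisfies
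\begin{align}\label{eq:bound}
\pr{\inf_{t\ge0}Y_{t\wedge\tau_{0\mu}}>0}\ge\frac{1-e^{-bh(x_0)}}{1-e^{-b\mu}}.
\end{align}
In particular, the system is transiently safe in $(\chi_\mu,\chi,1-e^{-bh(x_0)})$. If \eqref{eq:szcbf} holds for every $\mu>0$, the system is safe in $(\chi,\chi,1-e^{-bh(x_0)})$.
\end{theorem}

\begin{remark}
A stochastic ZCBF in the sense of \cite[Definition~4]{nh} satisfies the inequality in \eqref{eq:szcbf} on the larger set $\{x\in\R^n\mid h(x)\le\mu\}$. Thus Theorem~\ref{thm:main} contains \cite[Theorem~4]{nh}. The noise may be degenerate, and $\tau_{0\mu}$ may be infinite.
\end{remark}

\begin{remark}
Forward completeness in $\R^n$ is an intermediate step of the proof in \cite{nh}, but it is not part of the statement of their theorem. We neither use nor prove it, and we assert nothing about a path after it leaves $\chi$.
\end{remark}

\section{Example}\label{sec:example}

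We return to the motivating example to show that \eqref{eq:bound} cannot be improved, even under all the assumptions of \cite[Theorem~4]{nh}. Fix $b,\mu>0$, $c\ne0$ and $R>\mu$. Choose a $C^2$ function $h$ on $\R$ with $h(x)=R-|x|$ for $|x|\ge R-\mu$ and $h(x)>\mu$ elsewhere. The safe set is $\chi=(-R,R)$. Consider
\begin{align}
dX_t=\phi(X_t)dt+c\,dW_t,\qquad \phi(x):=-\frac{bc^2}{2}\,\frac{x}{\max(|x|,R-\mu)}.
\end{align}
Wherever $h\le\mu$, we have $\cL h=bc^2/2=bH_\sigma(h)$, so $h$ is a stochastic ZCBF.

Let $z\in(0,\mu]$ and $x_0=z-R$. Up to the time $\tau_{0\mu}$, the process $Y_t=R+X_t$ solves \eqref{eq:bm}. By \eqref{eq:ruin}, equality holds in \eqref{eq:bound}. For instance, if $bh(x_0)=1$ and $b\mu=2$, the exact probability is $1/(1+e^{-1})\approx0.73$, while $1-e^{-bh(x_0)}\approx0.63$.

\section{Concluding Remarks}\label{sec:conclusion}

The safety bound of Nishimura and Hoshino follows from one expectation of the function \eqref{eq:v} on a compact layer inside the safe set. Their almost sure results follow from one expectation of $e^{-\gamma t}B$, stopped at the same lower level. Under (A1), (A2) and \eqref{eq:szcbf}, the bound \eqref{eq:bound} is optimal, so a larger guarantee requires information beyond $b$, $\mu$ and $h(x_0)$.

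\appendix

\section{Appendix: Proofs}

\subsection{Proof of Theorem~\ref{thm:as}}

As observed in \cite{nh}, the two hypotheses are equivalent: cancel $L^Ih$ in \eqref{eq:zcbf}, multiply by $-h^{-2}$, and use $L^DB=-h^{-2}L^Dh$ to get \eqref{eq:rcbf}.

The rest is Khasminskii's argument \cite{khasminskii2012}. Put $r:=\epsilon e^{-\gamma l}h(x_0)<h(x_0)$ and $\rho:=l\wedge\tau_r$. On $[0,\rho]$ the state lies in the compact set $\{h\ge r\}$. In It\^o's formula for $e^{-\gamma t}B(X_t)$ on this interval, the drift $e^{-\gamma t}(\cL B-\gamma B)$ is nonpositive and the integrand of $dW_t$ is bounded. Since $B>0$, and $B(X_\rho)=1/r$ when $\tau_r\le l$,
\begin{align}
B(x_0)\ge\ex{e^{-\gamma\rho}B(X_\rho)}\ge\frac{e^{-\gamma l}}{r}\,\pr{\tau_r\le l}.
\end{align}
Thus $\pr{\tau_r\le l}\le\epsilon$, which gives \eqref{eq:fiip}. Letting $\epsilon\downarrow0$ and then $l\to\infty$ shows that $\tau_0=\infty$ almost surely. \qed

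\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $r\in(0,h(x_0))$ and $t>0$. Put $v:=1-e^{-b(h-r)}$ and $\rho:=t\wedge\tau_r\wedge\tau_{0\mu}$. On $[0,\rho]$ the state lies in the compact set $\{r\le h\le\mu\}\subset\chi_\mu$. It\^o's formula, with integrands evaluated at $X_s$, gives
\begin{align}
v(X_\rho)=v(x_0)&+\int_0^\rho be^{-b(h-r)}\{\cL h-bH_\sigma(h)\}\,ds\nonumber\\
&+\int_0^\rho be^{-b(h-r)}L_\sigma h\,dW_s.
\end{align}
The first integrand is nonnegative by \eqref{eq:szcbf} and the second is bounded, so $v(x_0)\le\ex{v(X_\rho)}$. Now $v(X_\rho)=0$ if $\tau_r\le t\wedge\tau_{0\mu}$, and $v(X_\rho)\le1-e^{-b\mu}$ in any case. Hence
\begin{align}
1-e^{-b(h(x_0)-r)}\le(1-e^{-b\mu})\,\pr{\tau_r>t\wedge\tau_{0\mu}}.
\end{align}
As $t\to\infty$, the events on the right decrease to an event on which $\inf_{s\ge0}Y_{s\wedge\tau_{0\mu}}\ge r>0$. Letting $t\to\infty$ and then $r\downarrow0$ therefore proves \eqref{eq:bound}.

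For the last assertion, take $\mu:=\max_\chi h$, which exists by (A1) and (A2). Then $\chi_\mu=\chi$ and $\tau_{0\mu}=\tau_0$. \qed

\end{document}
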